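\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\psd}{\mathbb{S}_+}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\nuc}[1]{\|#1\|_{\mathrm{nuc}}}
\newcommand{\T}{^{\mathrm{T}}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\Tr}{Tr}

\title{Rank-Based Norms, Rank Guarantees\\ and the Uniqueness of the Nuclear Norm}
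\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A convex penalty on real matrices guarantees rank~$r$ under $k$~equations if it has a minimizer of rank at most~$r$ on every consistent system of $k$~linear equations. The norms with this guarantee for $k=1$ are the generalized $r$-rank norms. The largest possible value of~$k$ is the Barvinok--Pataki bound $r(r+3)/2$, which the nuclear norm attains. We prove that, up to changes of row and column bases, no other norm attains it, for any~$r$ below the full rank. We deduce which source norms give a rank-one problem without spurious local maximizers. For tensors of order at least three, we prove that no analogue of the nuclear norm exists. Although $k$ consistent equations always have a solution of multilinear rank at most~$\sqrt{2k}$, every convex penalty returns rank at least~$k$ on some system, whenever the format allows that rank. For norms in large formats, rank of order~$k$ is needed even to come within a constant factor of the minimum.
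\end{abstract}

\section{Introduction}

Minimizing a convex penalty is a standard way to look for a low-rank solution of linear equations, and the usual penalty is the nuclear norm~\cite{FHB}. Grussler and Giselsson~\cite{GG} built alternatives from any unitarily invariant norm. Barbier, Chancelier, De~Lara and Paravy~\cite{BCDP} dropped the invariance. They attached a generalized $r$-rank norm to an arbitrary source norm, and proposed this as a way of designing norms for problems involving the rank. In this paper, we ask which members of this very large family are best at producing low rank.

We compare penalties by the rank they guarantee under $k$~arbitrary linear equations. By the argument of Barvinok and Pataki~\cite{Barvinok,Pataki}, the nuclear norm guarantees rank~$r$ under $r(r+3)/2$ equations, and one more equation can exclude all matrices of rank at most~$r$. Our main result, Theorem~\ref{th:main}, is the converse. \emph{A norm that has this optimal guarantee for a single value of~$r$ is of the form $M\mapsto\nuc{AMB}$, with $A$ and $B$ invertible.} We assume no invariance, no smoothness and no product structure, and we also classify nonsymmetric and nonhomogeneous penalties.

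We then ask whether some penalty plays the same role for tensors of order at least three. Theorem~\ref{th:tensor} shows that none does: the rank~$k$ given by Carath\'eodory's theorem cannot be improved by any convex penalty. Theorem~\ref{th:robust} shows that this persists for approximate minimizers. Its proof uses a result of independent interest, Theorem~\ref{th:dvoretzky}, which for matrices says that every norm in large format is almost unitarily invariant on some block.

Rank bounds for given penalties are known. Carath\'eodory-type bounds are treated in~\cite{Boyer}, and Li and Xie~\cite{LiXie} give bounds of Barvinok--Pataki type for convex hulls of low-rank spectral sets. The nuclear norm is optimal in other senses, as a convex envelope on the spectral ball~\cite{FHB} and for a criterion based on restricted isometry constants~\cite{TGV}. The closest rigidity result that we know is due to Ben\'{\i}tez, Fern\'andez and Soriano~\cite{BFS}. They show that the Bhatia--\v{S}emrl orthogonality theorem~\cite{BS} holds for the operators on a real finite-dimensional normed space only if that space is Euclidean. This is essentially our case $r=1$ for a norm already known to be the dual of such an operator norm. For tensors, the lower bounds in~\cite{MHWG,KSJ} concern combinations of given norms and recovery from random measurements. Ours concern all convex penalties and worst-case equations.

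Sect.~\ref{sec:guarantees} defines rank guarantees and relates them to rank-based norms. Sect.~\ref{sec:matrices} treats matrices, and Sect.~\ref{sec:tensors} treats tensors.

\section{Rank guarantees}
\label{sec:guarantees}

After the notation of~\S\ref{sec:notation}, we describe rank guarantees geometrically in~\S\ref{sec:definition}, and we specialize to rank-based norms in~\S\ref{sec:rankbased}.

\subsection{Notation}
\label{sec:notation}

All spaces are real and finite-dimensional. We write $\MM_{m,n}$ for the $m\times n$ matrices, with $d=\min(m,n)\geq2$ and $\ps{M}{N}=\Tr(MN\T)$, and $\MM^{\leq r}$ for those of rank at most~$r$. The nuclear norm $\nuc{M}$ is the sum of the singular values of~$M$. Euclidean norms are written~$|\cdot|$. The convex hull, the set of extreme points and the support function of a set~$K$ are $\co K$, $\ext K$ and~$\sigma_K$.

A \emph{gauge} on a Euclidean space~$\cX$ is a finite sublinear function~$\gamma$ that is positive outside the origin. Its \emph{ball} $C=\{\gamma\leq1\}$ is compact and convex, with $0$ in its interior. Norms are the even gauges. A \emph{$k$-system} is a nonempty affine subspace of codimension at most~$k$.

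\subsection{Definition and geometric characterizations}
\label{sec:definition}

\begin{definition}
Let $\Sigma\subset\cX$ be a nonempty closed cone, not necessarily convex, and let $k\geq1$. A gauge~$\gamma$ has \emph{property~$\PP(k,\Sigma)$} if, on every $k$-system, some minimizer of~$\gamma$ belongs to~$\Sigma$. For matrices, $\PP(k,r)$ stands for $\PP(k,\MM^{\leq r})$.
\end{definition}

Property $\PP(k,r)$ is unaffected by a \emph{change of bases} $M\mapsto AMB$, with $A$ and $B$ invertible. The following reformulations are standard convexity (compare~\cite{Boyer,LiXie}).

\begin{proposition}
\label{pr:equiv}
For a gauge~$\gamma$ with ball~$C$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\gamma$ has property $\PP(k,\Sigma)$.
\item[(b)] $\cA(C)=\cA(C\cap\Sigma)$ for every linear map $\cA:\cX\to\RR^k$.
\item[(c)] If a $k$-system meets $C$ in exactly one point, that point is in~$\Sigma$.
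\item[(d)] $\ext(C\cap E)\subset\Sigma$ for every $(k-1)$-system~$E$.
\end{enumerate}
They imply that every face of~$C$ of dimension at most $k-1$ is contained in~$\Sigma$.
\end{proposition}

\begin{proof}
The implications (a)$\Rightarrow$(b)$\Rightarrow$(c) are immediate. Under~(c), the exposed points of $C\cap E$ are in~$\Sigma$. They are dense in $\ext(C\cap E)$ by Straszewicz's theorem~\cite[Theorem~18.6]{Rockafellar}, which gives~(d).

Assume~(d), and let $\cS$ be a $k$-system. We may suppose that $0\notin\cS$ and, by scaling, that $\min_\cS\gamma=1$. Then $\cS$ misses the interior of~$C$, so it lies in a supporting hyperplane~$H$, and $\cS=E\cap H$ for some $(k-1)$-system~$E$. The set of minimizers $C\cap\cS$ is a face of $C\cap E$. Its extreme points are therefore in~$\Sigma$, which gives~(a).

Finally, a point~$T$ of a face~$F$ is extreme in $C\cap\bigl(T+(F-F)^\perp\bigr)$. So (d) implies the last assertion.
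\end{proof}

\subsection{The case of rank-based norms}
\label{sec:rankbased}

Let $\tn{\cdot}$ be a source norm on $\MM_{m,n}$, and set
\[
\BB^{\leq r}=\{M:\tn{M}\leq1,\ \rk M\leq r\}.
\]
The \emph{generalized $r$-rank norm} of~\cite{BCDP} is the norm whose ball is $\co\BB^{\leq r}$. Its dual norm is $\sigma_{\BB^{\leq r}}$, and it coincides with the source norm on~$\MM^{\leq r}$.

By Proposition~\ref{pr:equiv}(d), a norm has $\PP(1,r)$ if and only if it is the generalized $r$-rank norm of some source norm (for instance, of itself). Such a norm has $\PP(k,r)$ exactly when minimizing it solves the nonconvex problem
\[
\min\{\tn{M}: M\in\cS,\ \rk M\leq r\}
\]
for every $k$-system~$\cS$, in the sense that the two problems have a common minimizer. By Proposition~\ref{pr:equiv}(b), this is equivalent to a hidden convexity property: all linear images of $\BB^{\leq r}$ in~$\RR^k$ are convex.

\section{Optimal rank guarantees and the nuclear norm}
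\label{sec:matrices}

We present the gauges that will turn out to be optimal in~\S\ref{sec:nuclear}. The two main steps of the proof are in~\S\ref{sec:steps}, the characterization is in~\S\ref{sec:main}, and its consequences for source norms are in~\S\ref{sec:hidden}. Throughout, we set
\[
k_r=\frac{r(r+3)}2=\frac{(r+1)(r+2)}2-1,
\qquad\text{so that}\quad k_1=2,\quad k_r=k_{r-1}+r+1 .
\]

\subsection{Background on nuclear gauges}
\label{sec:nuclear}

\begin{definition}
A gauge on $\MM_{m,n}$ is \emph{nuclear} if it has the form
\begin{equation}
\gamma(M)=\nuc{AMB}+\ps{L}{M},
\label{eq:nuclear}
\end{equation}
where $A$ and $B$ are invertible and $L\in\MM_{m,n}$.
\end{definition}

A nuclear gauge is a norm if and only if $L=0$. The next proof is the dimension count of~\cite{Barvinok,Pataki}.

\begin{proposition}
\label{pr:BP}
Let $1\leq r<d$. Every nuclear gauge has $\PP(k_r,r)$, and no gauge has $\PP(k_r+1,r)$.
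\end{proposition}

\begin{proof}
We may take $A$ and $B$ to be identity matrices. Suppose that a $k_r$-system meets $C$ only at~$T$, and that $\rk T>r$. Write the compact singular value decomposition $T=US_0V\T$. The space $\{USV\T:S\text{ symmetric}\}$ has dimension greater than~$k_r$, so it shares with the system a line through~$T$. Near~$T$ on this line, $S$ is positive definite, hence $\gamma$ is affine. Thus the line contains another point of~$C$, a contradiction. Proposition~\ref{pr:equiv}(c) gives the first assertion.

For the second, require the leading block of size $r+1$ to have the identity as its symmetric part. These $k_r+1$ equations force the block to be invertible.
\end{proof}

With~\eqref{eq:nuclear} we associate the quadratic form
\[
Q(x,y)=|Ax|^2+|B\T y|^2+2x\T Ly
\quad\text{on }\RR^m\times\RR^n .
\]
We have $\gamma(xy\T)=\frac12\inf_{t>0}Q(tx,y/t)$. Moreover, the singular value decomposition of $AMB$ splits $M$ into rank-one terms over which $\gamma$ is additive. Hence \eqref{eq:nuclear} is a gauge exactly when $Q$ is positive definite, and its ball is then
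\[
C_Q=\co\{xy\T:Q(x,y)\leq2\}.
\]
Every positive definite form~$Q$ arises in this way.

\begin{lemma}
\label{le:model}
Let $Q$ be positive definite. Write the form defined by the inverse matrix as
\begin{equation}
Q^{-1}(u,v)=\alpha(u)^2+\beta(v)^2+2\ell(u,v),
\label{eq:inverse}
\end{equation}
with $\alpha,\beta$ Euclidean norms and $\ell$ bilinear. Then
\[
\sigma_{C_Q}(uv\T)=\alpha(u)\beta(v)+\ell(u,v).
\]
Moreover, each rank-one boundary point of~$C_Q$ is the unique maximizer over~$C_Q$ of $\ps{N}{\cdot}$ for some $N$ of rank one.
\end{lemma}

\begin{proof}
Let $(\cdot|\cdot)$ and $\|\cdot\|$ be the scalar product and norm of~$Q^{-1}$. Put $e=(u,0)$ and $f=(0,v)$, and normalize $\|e\|=\|f\|=1$. Write $(x,y)$ as the image of a vector~$\xi$ under the matrix~$Q^{-1}$, so that $Q(x,y)=\|\xi\|^2$. If $\|\xi\|^2\leq2$, then
\[
\ps{uv\T}{xy\T}=(e|\xi)(f|\xi)=\frac{(e+f|\xi)^2-(e-f|\xi)^2}{4}\leq1+(e|f).
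\]
Equality holds exactly for $\xi=\pm\sqrt2\,(e+f)/\|e+f\|$, and both signs give the same matrix. This proves the formula and the uniqueness of the maximizer.

A rank-one boundary point can be written $xy\T$ with $2=Q(x,y)=\min_{t>0}Q(tx,y/t)$. Split the corresponding~$\xi$ as $e+f$, with $e=(u,0)$ and $f=(0,v)$. Stationarity at $t=1$ reads $(e|\xi)=(f|\xi)$, that is, $\|e\|=\|f\|$. So $xy\T$ is the maximizer for $N=uv\T$.
\end{proof}

\subsection{Descent in the rank and the case of $2\times2$ matrices}
\label{sec:steps}

\begin{proposition}
\label{pr:descent}
For $2\leq r<d$ and $k\geq1$, property $\PP(k+r+1,r)$ implies $\PP(k,r-1)$.
\end{proposition}

\begin{proof}
Otherwise, some $k$-system~$\cS$ meets $C$ only at a point~$T$ of rank at least~$r$. This rank equals~$r$, because $\PP(k,r)$ holds. After a change of bases, $T$ consists of the block~$I_r$ bordered by zeros. Write the leading block of size $r+1$ of a variable matrix as
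\[
\begin{pmatrix}P&b\\c\T&z\end{pmatrix},\qquad P\in\MM_{r,r}.
\]
For $\varepsilon>0$, consider the $(k+r+1)$-system
\[
\cS_\varepsilon=\bigl(\cS\cap\{b+c=0,\ z=0\}\bigr)+\varepsilon e_{r+1}e_{r+1}\T .
\]
It contains a minimizer $T_\varepsilon$ of rank at most~$r$. As $\gamma(T_\varepsilon)\leq\gamma(T+\varepsilon e_{r+1}e_{r+1}\T)$, these minimizers stay bounded when $\varepsilon\to0$, and their cluster points lie in $\cS\cap C$. Hence $T_\varepsilon\to T$, and in particular $P\to I_r$. The leading block of $T_\varepsilon$ has determinant $(\det P)(\varepsilon+b\T P^{-1}b)$, which is positive for small~$\varepsilon$. This contradicts $\rk T_\varepsilon\leq r$.
\end{proof}

On $\MM_{2,2}$, the determinant is a quadratic form of signature $(2,2)$. We denote its polar form by~$\delta$. Thus $2\delta(M,M')=\ps{\operatorname{cof}M}{M'}$, where the cofactor map is a linear involution preserving the determinant. Let $J$ be the rotation by~$\pi/2$, and let $\psd$ be the positive semidefinite cone. We use three elementary facts.
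\begin{enumerate}
\item[(F1)] The $\delta$-orthogonal complement of~$J$ is the space of symmetric matrices, and $\det(S+aJ)=\det S+a^2$ for symmetric~$S$.
\item[(F2)] A matrix of determinant~$1$ that is $\delta$-orthogonal to~$I$ has trace zero, hence is similar to~$J$.
\item[(F3)] If $M=M_++M_-$, with $M_+$ in the plane $\operatorname{span}(I,J)$ and $M_-$ in its $\delta$-orthogonal complement, then $\nuc{M}=2\max\bigl(|\det M_+|^{1/2},|\det M_-|^{1/2}\bigr)$.
\end{enumerate}
The use of two mutually orthogonal families in the next proof is inspired by the classification of Dupin cyclides in Lie sphere geometry~\cite{Cecil}.

\begin{proposition}
\label{pr:two}
A gauge on $\MM_{2,2}$ with property $\PP(2,1)$ is nuclear.
\end{proposition}

\begin{proof}
By Proposition~\ref{pr:equiv}, the faces of~$C$ of dimension at most one consist of singular matrices. Let $\Omega_+$ (resp.\ $\Omega_-$) be the set of matrices~$N$ such that $\ps{N}{\cdot}\leq\gamma$, with equality on a cone $G\psd$ for some $G$ of positive (resp.\ negative) determinant. These sets are bounded.

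First, we prove that
\begin{equation}
\gamma=\sigma_{\Omega_+}\ \text{ on }\{\det\geq0\},
\qquad
\gamma=\sigma_{\Omega_-}\ \text{ on }\{\det\leq0\}.
\label{eq:halves}
\end{equation}
The two cases are symmetric. By continuity and homogeneity, it suffices to consider $M$ with $\det M>0$ and $\gamma(M)=1$. Choose $N$ with $\ps{N}{\cdot}\leq\gamma$ and $\ps{N}{M}=1$. We show that $N\in\Omega_+$.

The face $F=C\cap\{\ps{N}{\cdot}=1\}$ has dimension two or three. We claim that it contains a two-dimensional face~$F'$ with a point $M'$ of positive determinant. This is clear if $\dim F=2$. If $\dim F=3$, take a nonzero $Z\in\operatorname{span}(I,J)$ with $\ps{N}{Z}=0$, and choose its sign so that $\delta(M,Z)\geq0$. The determinant is positive along the ray $M+\RR_+Z$. The last point~$M'$ of this ray in~$F$ lies in a proper face~$F'$ of~$F$, and $\dim F'=2$ since $M'$ is invertible.

On the plane of~$F'$, the determinant is a nonzero polynomial of degree at most two. It vanishes on the relative boundary of~$F'$, a closed convex curve, which is therefore an ellipse. Hence the determinant has signature $(+,-,-)$ on $W=\operatorname{span}F'$, and the cone over~$F'$ is one nappe of $W\cap\{\det\geq0\}$. The hyperplane $M'^{-1}W$ contains~$I$, and its $\delta$-orthogonal line is positive. By (F1) and~(F2), the cone over~$F'$ is
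\[
M'R\,\psd R^{-1}=M'RR\T\psd
\]
for some invertible~$R$. Thus $N\in\Omega_+$, and \eqref{eq:halves} holds.

Second, we prove that
\begin{equation}
\det(N-N')=0,\qquad\forall N\in\Omega_+,\ \forall N'\in\Omega_- .
\label{eq:connection}
\end{equation}
Let $G$ and $G'$ correspond to $N$ and~$N'$, and set $H=N-N'$. The form $\ps{H}{\cdot}$ is nonnegative on $G\psd$ and nonpositive on $G'\psd$. So $G\T H$ and ${G'}\T H$ both have semidefinite symmetric parts. By~(F1), both have nonnegative determinants. Since $\det G>0>\det G'$, we get $\det H=0$.

Third, we identify~$\gamma$. Let $V_\pm=\operatorname{span}(\Omega_\pm-\Omega_\pm)$. Taking differences in~\eqref{eq:connection}, once in~$N$ and once in~$N'$, gives $\delta(V_+,V_-)=0$. In particular $\dim V_++\dim V_-\leq4$. Set $K_+=V_-^\perp$ and $K_-=V_+^\perp$, the complements being taken for the trace product.

If $M\in K_-$, then $\ps{\cdot}{M}$ is constant on~$\Omega_+$. If also $\det M\geq0$, then \eqref{eq:halves} gives $\gamma(-M)=-\gamma(M)$, so $M=0$. Thus the determinant is negative definite on~$K_-$, and likewise positive definite on~$K_+$. This forces $\dim K_\pm\leq2$, so all four spaces $V_\pm,K_\pm$ have dimension two. It follows that $K_\pm=\operatorname{cof}V_\pm$, and that $\MM_{2,2}=K_+\oplus K_-$ is a $\delta$-orthogonal decomposition.

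Write $M=M_++M_-$ accordingly, and put $[M_\pm]=|\det M_\pm|^{1/2}$, so that $\det M=[M_+]^2-[M_-]^2$. Fix $N_\pm\in\Omega_\pm$ and define $L$ by $\ps{L}{M}=\ps{N_+}{M_-}+\ps{N_-}{M_+}$. With $g_\pm=\sigma_{\Omega_\pm}-\ps{N_\mp}{\cdot}$, Equation~\eqref{eq:halves} becomes
\[
\gamma(M)-\ps{L}{M}=
\begin{cases}
g_+(M_+)&\text{if }[M_+]\geq[M_-],\\
g_-(M_-)&\text{if }[M_+]\leq[M_-].
\end{cases}
\]
Both formulas apply to all pairs with $[M_+]=[M_-]=1$. Hence $g_+$ and $g_-$ take one and the same constant value~$\kappa$ on these two circles, and
\[
\gamma(M)=\kappa\max([M_+],[M_-])+\ps{L}{M}.
\]
We have $\kappa>0$, because $\gamma(M)+\gamma(-M)>0$ for $M\neq0$.

Finally, take $M_0\in K_+$ of determinant~$1$. By~(F2), there is $R$ such that $M\mapsto R^{-1}M_0^{-1}MR$ maps $K_+$ onto $\operatorname{span}(I,J)$. This map preserves the determinant, so (F3) gives~\eqref{eq:nuclear}.
\end{proof}

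\subsection{Characterization of the nuclear norm}
\label{sec:main}

\begin{theorem}
\label{th:main}
Fix any $r$ with $1\leq r<d$. A gauge on $\MM_{m,n}$ has a minimizer of rank at most~$r$ on every consistent system of $r(r+3)/2$ linear equations if and only if it is nuclear. In particular, the norms with this property are exactly the norms
\[
M\mapsto\nuc{AMB},\qquad A\text{ and }B\text{ invertible}.
\]
\end{theorem}

\begin{proof}
Sufficiency is Proposition~\ref{pr:BP}. Conversely, let $\gamma$, with ball~$C$, have $\PP(k_r,r)$. Applying Proposition~\ref{pr:descent} repeatedly, we find that $\gamma$ has $\PP(2,1)$.

First, we compute $h(u,v)=\sigma_C(uv\T)$. Let $U\in\MM_{m,2}$ and $V\in\MM_{n,2}$ have rank two. The map $M\mapsto U\T MV$ is onto and does not increase the rank. By Proposition~\ref{pr:equiv}(b), the gauge of $U\T CV$ has $\PP(2,1)$, so it is nuclear by Proposition~\ref{pr:two}. Let $h_0$ and $\ell$ be the even and odd parts of~$h$ in the variable~$u$. Lemma~\ref{le:model} shows that, on every product of two planes, $h_0$ is a product of two Euclidean norms and $\ell$ is bilinear.

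Any two vectors lie in a plane. Hence $\ell$ is bilinear on $\RR^m\times\RR^n$, and
\[
h_0(u,v)\,h_0(u_0,v_0)=h_0(u,v_0)\,h_0(u_0,v)
\]
for all $u,v,u_0,v_0$. Therefore $h_0(u,v)=\alpha(u)\beta(v)$, where $\alpha$ and $\beta$ are norms that satisfy the parallelogram law, and so are Euclidean. The right-hand side of~\eqref{eq:inverse} is at least $2h(u,v)$, which is positive when $u,v\neq0$. It is also positive when exactly one of $u,v$ is zero. So \eqref{eq:inverse} defines a positive definite form~$Q$, and Lemma~\ref{le:model} gives
\begin{equation}
\sigma_C=\sigma_{C_Q}\quad\text{on }\MM^{\leq1}.
\label{eq:agree}
\end{equation}

Second, we prove that $C=C_Q$. Let $T\in\ext C$. It has rank one, so $T=\lambda T'$ with $\lambda>0$ and $T'$ a rank-one boundary point of~$C_Q$. Take the matrix~$N$ that Lemma~\ref{le:model} associates with~$T'$. Then $\lambda\sigma_{C_Q}(N)=\ps{N}{T}\leq\sigma_C(N)$, and \eqref{eq:agree} gives $\lambda\leq1$. Hence $C\subset C_Q$.

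Now let $T'\in\ext C_Q$, and take $N$ in the same way. By~\eqref{eq:agree}, a maximizer of $\ps{N}{\cdot}$ over~$C$ is also a maximizer over~$C_Q$, so it equals~$T'$. Hence $C_Q\subset C$.
\end{proof}

\begin{corollary}
Let $1\leq r<d$, and let $f:\MM_{m,n}\to\RR$ be convex, with $0$ as its only minimizer. Then $f$ has a minimizer of rank at most~$r$ on every $k_r$-system if and only if each level set $\{f\leq t\}$, $t>f(0)$, is the ball of a nuclear gauge.
\end{corollary}

\begin{proof}
These level sets are compact and convex, with $0$ in their interior. The property of~$f$ says that each of them satisfies Proposition~\ref{pr:equiv}(b) with $k=k_r$.
\end{proof}

\subsection{Links with hidden convexity and local maximizers}
\label{sec:hidden}

Evaluating a dual $r$-rank norm means maximizing a linear form over $\BB^{\leq r}$. We call a local maximizer \emph{spurious} if it is not global.

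\begin{lemma}
\label{le:spurious}
Let $K=\BB^{\leq r}$ and $C=\co K$. If the generalized $r$-rank norm fails $\PP(2,r)$, there are matrices $N$ and $D$ such that
\begin{equation}
\sigma_{K\cap D^\perp}(N)<1=\sigma_{C\cap D^\perp}(N)=\sigma_C(N).
\label{eq:gap}
\end{equation}
Moreover, some linear form has a spurious local maximizer over~$K$.
\end{lemma}

\begin{proof}
Some $2$-system meets $C$ only at a point $T\notin K$. Since $mn\geq4$, the system is not a single point, so it misses the interior of~$C$. It can thus be written $\{\ps{N}{\cdot}=1\}\cap D^\perp$ with $\sigma_C(N)=1$. It misses the compact set~$K$, which gives~\eqref{eq:gap}.

The point $T$ is a convex combination of points of~$K$ at which $\ps{N}{\cdot}=1$, and none of them is in~$D^\perp$. So they include points $T_\pm$ with $\pm\ps{D}{T_\pm}>0$. For small $t>0$, maximize $\ps{N+tD}{\cdot}$ over $K\cap\{\ps{D}{\cdot}\leq0\}$. By comparison with~$T_-$ and by~\eqref{eq:gap}, a maximizer has $\ps{D}{\cdot}<0$, so it is a local maximizer over~$K$. Its value is below~$1$, whereas the value at~$T_+$ is above~$1$.
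\end{proof}

\begin{corollary}
\label{co:hidden}
For a source norm on $\MM_{m,n}$, the following are equivalent.
\begin{enumerate}
\item[(a)] Every linear image of $\BB^{\leq1}$ in~$\RR^2$ is convex.
\item[(b)] No linear form has a spurious local maximizer over $\BB^{\leq1}$.
\item[(c)] There are invertible $A,B$ such that $\tn{xy\T}=|Ax|\,|B\T y|$ for all $x,y$.
\end{enumerate}
\end{corollary}

\begin{proof}
By~\S\ref{sec:rankbased}, (a) is property $\PP(2,1)$ for the $1$-rank norm. So Lemma~\ref{le:spurious} gives (b)$\Rightarrow$(a), and Theorem~\ref{th:main} gives (a)$\Rightarrow$(c). Under~(c), after a change of bases, $\BB^{\leq1}=\{xy\T:|x|^2+|y|^2\leq2\}$. A local maximizer of $\ps{N}{\cdot}$ lifts to a local maximizer of the quadratic form $x\T Ny$ over a centered Euclidean ball, and such a maximizer is global.
\end{proof}

The entrywise $\ell_p$ norms are the non-invariant examples singled out in~\cite{BCDP}. For them, the failure extends to every rank. We allow weights; spurious local solutions of weighted least squares problems were observed in~\cite{SJ}.

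\begin{corollary}
Let $\tn{M}=(\sum_{i,j}|W_{ij}M_{ij}|^p)^{1/p}$, with $1<p<\infty$ and all $W_{ij}>0$. Suppose that $p\neq2$ or that $\rk W>1$. Then, for every $1\leq r<d$, the generalized $r$-rank norm fails $\PP(2,r)$, and some linear form has a spurious local maximizer over $\BB^{\leq r}$.
\end{corollary}

\begin{proof}
Condition~(c) of Corollary~\ref{co:hidden} fails on some $2\times2$ submatrix, which we call the $Z$-block. This settles $r=1$. Let $N,D$ be given by~\eqref{eq:gap} for that block and rank one, and let $\theta<1$ be the left-hand side of~\eqref{eq:gap}.

For $r\geq2$, choose a square block of size $r-1$ in the other rows and columns, called the $P$-block. In it, take an invertible $P_0$ of norm one, and $N_0$ of dual norm one with $\ps{N_0}{P_0}=1$. Let $1/p+1/p'=1$ and $t>0$. Convex combinations of block diagonal matrices show that the maximum of $\ps{N_0+tN}{\cdot}$ over $(\co\BB^{\leq r})\cap D^\perp$ is at least $(1+t^{p'})^{1/p'}$.

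If $\PP(2,r)$ held, this maximum would be attained in $\BB^{\leq r}\cap D^\perp$, at a matrix with blocks $P_t$ and~$Z_t$. Let $\varepsilon_t$ be the norm of its part outside the $P$-block. Since $\tn{P_t}\leq1-\varepsilon_t^p/p$, we get
\[
t\ps{N}{Z_t}-\varepsilon_t^p/p\geq(1+o(1))\,t^{p'}/p'
\qquad(t\to0).
\]
As $\tn{Z_t}\leq\varepsilon_t$, this gives $\varepsilon_t=O(t^{p'-1})$. Also $\ps{N_0}{P_t}\to1$, so $P_t\to P_0$ by strict convexity. In the submatrix of size $r+1$ spanned by the two blocks, the Schur complement of~$P_t$ is $Z_t+O(\varepsilon_t^2)$, and it has rank at most one. A cluster point~$Z$ of $t^{1-p'}Z_t$ therefore has rank at most one and lies in~$D^\perp$. It satisfies
\[
1/p'\leq\ps{N}{Z}-\tn{Z}^p/p\leq\theta\tn{Z}-\tn{Z}^p/p\leq\theta^{p'}/p',
\]
a contradiction. The last assertion follows from Lemma~\ref{le:spurious}.
\end{proof}

\section{Rank guarantees for tensors}
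\label{sec:tensors}

We treat exact minimizers in~\S\ref{sec:exact}. A Dvoretzky-type theorem, proved in~\S\ref{sec:dvoretzky}, then lets us treat approximate minimizers in~\S\ref{sec:robust}.

For $T\in(\RR^n)^{\otimes q}$, let $\rho_i(T)$ be the rank of its $i$-th unfolding, a matrix of size $n\times n^{q-1}$. The column space of this matrix is the \emph{$i$-th mode space} of~$T$. The \emph{multilinear rank} $\rho(T)=\max_i\rho_i(T)$ is at most the tensor rank, so our lower bounds hold for both.

Every $k$-system contains a tensor with $\rho\leq\sqrt{2k}$. To see this, apply Proposition~\ref{pr:BP} to each unfolding in turn, each time inside the tensor product of the current mode spaces. On the other hand, Carath\'eodory's bound~\cite{Boyer} gives the tensor nuclear norm a minimizer of tensor rank at most~$k$. We show that the second bound is the best that a convex penalty can achieve.

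\subsection{Lower bound for minimizers}
\label{sec:exact}

\begin{theorem}
\label{th:tensor}
Let $q\geq3$ and $1\leq k\leq n$. For every gauge~$\gamma$ on $(\RR^n)^{\otimes q}$, there is a $k$-system that meets the ball of~$\gamma$ at a single point~$T$, with $\rho(T)\geq k$. Moreover, there is a nonempty open set of systems of $k$~equations, each having a rank-one solution, on which all minimizers of~$\gamma$ have $\rho\geq k$.
\end{theorem}

Applied to a level set, the first assertion covers every finite convex penalty whose only minimizer is~$0$.

\begin{proof}
Suppose that the first assertion fails. By Proposition~\ref{pr:equiv}, the extreme points of the sections of the ball~$C$ by $(k-1)$-systems all have $\rho<k\leq n$. We reach a contradiction by proving the following claim for $j=1,\dots,k$:
\begin{quote}
for some linear subspace~$E$ of codimension at most $j-1$, the set $K=C\cap E$ has an extreme point with $\rho_i\geq j$ for every~$i$.
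\end{quote}
The case $j=1$ is clear. Assume the claim for some $j<k$.

First, we choose $E$ and the extreme point well. As $0$ is interior to~$C$, the set $C\cap E$ depends continuously on~$E$ in the Grassmannian. An extreme point of a limit of compact convex sets is a cluster point of extreme points of these sets, and ranks are lower semicontinuous. So the claim persists under small perturbations of~$E$. Rank-one tensors form a projective variety of dimension $q(n-1)$, and $\dim E^\perp\leq n-2$. By general position, we may assume that $E^\perp$ contains no rank-one tensor.

Among the extreme points of~$K$ with all $\rho_i\geq j$, take one that maximizes $\sum_i\rho_i$. All extreme points in an open neighborhood of it have the same ranks~$\rho_i$. Call a point of~$K$ \emph{farthest} if it maximizes over~$K$ the distance to some point~$Y$. Every open half-space that meets~$K$ contains a farthest point, as one sees by taking $Y$ far away on the opposite side. So the farthest points are dense in $\ext K$. We take one, $T$, in the above neighborhood. With $N=T-Y$, we have
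\begin{equation}
\ps{N}{T-X}\geq\tfrac12|X-T|^2,\qquad\forall X\in K.
\label{eq:growth}
\end{equation}

Since $\rho(T)<n$, there is for each~$i$ a unit vector $u_i$ orthogonal to the $i$-th mode space of~$T$. Set $D=u_1\otimes\cdots\otimes u_q$, and let $\Pi_i(X)$ be the orthogonal projection onto the $i$-th mode space of~$X$. This projection is locally Lipschitz on sets where $\rho_i$ is constant. Hence
\begin{equation}
\ps{D}{X}=\ps{\Pi_1(X)u_1\otimes\cdots\otimes\Pi_q(X)u_q}{X}=O(|X-T|^q)
\quad\text{as }X\to T\text{ in }\ext K.
\label{eq:flat}
\end{equation}

Second, we tilt $N$ towards~$D$. Let
\[
t=\inf\Bigl\{\frac{\ps{N}{T-X}}{\ps{D}{X}}:X\in\ext K,\ \ps{D}{X}>0\Bigr\}.
\]
The set is nonempty, because $D\notin E^\perp$. By \eqref{eq:growth}, \eqref{eq:flat} and $q\geq3$, the ratio tends to $+\infty$ as $X\to T$. So a minimizing sequence has a cluster point $X_*\neq T$, and $t>0$. For $N'=N+tD$, the face~$F$ of~$K$ on which $\ps{N'}{\cdot}$ is maximal contains both $T$ and~$X_*$.

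Every extreme point $X\neq T$ of~$F$ satisfies $t\ps{D}{X}\geq\frac12|X-T|^2$. By~\eqref{eq:flat}, these points stay away from~$T$, and hence they satisfy $\ps{D}{X}\geq\eta$ for some $\eta>0$. As $\ps{D}{T}=0$, we obtain, for $0<\varepsilon<\eta$,
\[
F_\varepsilon:=F\cap\{\ps{D}{\cdot}=\varepsilon\}=T+\varepsilon\Lambda,
\qquad
\Lambda=\co\Bigl\{\frac{X-T}{\ps{D}{X}}:X\in\ext F\setminus\{T\}\Bigr\}.
\]
The set $\Lambda$ is nonempty, and it is compact because $F_\varepsilon$ is. Fix $Z\in\ext\Lambda$. On~$F$, the form $\ps{N'}{\cdot}$ equals $h=\ps{N}{T}$, which is positive by~\eqref{eq:growth} with $X=0$. So $F_\varepsilon$ is a face of $C\cap E'$, where $E'=E\cap(hD-\varepsilon N')^\perp$ has codimension at most~$j$. Thus $T+\varepsilon Z\in\ext(C\cap E')$.

Third, we count ranks. The vectors $u_i$ and $\bigotimes_{l\neq i}u_l$ lie in the left and right kernels of the $i$-th unfolding of~$T$, and $\ps{D}{Z}=1$. In bases containing these vectors, the $i$-th unfolding of $T+\varepsilon Z$ therefore has a minor of size $\rho_i(T)+1$ equal to $c\varepsilon+O(\varepsilon^2)$, with $c\neq0$. For small~$\varepsilon$, all ranks are at least $j+1$. This proves the claim, and with it the first assertion.

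Finally, add equations if necessary, and write the system of the first assertion as $\cA X=b$ with $\cA$ onto~$\RR^k$. Its unique minimizer has $\rho\geq k$. For data near $(\cA,b)$, all minimizers are near that one, so they also have $\rho\geq k$. Since $k\leq n$, the map $x\mapsto\cA(x\otimes e_1\otimes\cdots\otimes e_1)$ is onto for a dense open set of maps~$\cA$. The corresponding systems have rank-one solutions.
\end{proof}

\subsection{Almost invariant blocks of an arbitrary norm}
\label{sec:dvoretzky}

A norm on $(\RR^k)^{\otimes q}$ is \emph{invariant} if it is preserved by $O_1\otimes\cdots\otimes O_q$ for all orthogonal matrices~$O_i$. For $q=2$, this is unitary invariance. For $q=1$, the next result is Dvoretzky's theorem. Related statements exist for operator spaces~\cite{Pisier} and for polynomials~\cite{DK}. Here the norm is not assumed to be compatible with the tensor product in any way.

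\begin{theorem}
\label{th:dvoretzky}
Given $q$, $k$ and $\varepsilon>0$, the following holds for $n$ large enough. For every norm~$\mu$ on $(\RR^n)^{\otimes q}$, there are injective linear maps $A_i:\RR^k\to\RR^n$ and an invariant norm~$\psi$ such that
\[
\psi\leq\mu\circ(A_1\otimes\cdots\otimes A_q)\leq(1+\varepsilon)\psi .
\]
\end{theorem}

The first step of the proof borrows the use of Tverberg's theorem from Knill, Laflamme and Viola~\cite{KLV}. The other steps adapt the arguments of Dvoretzky--Rogers and of Milman~\cite{MS}.

\begin{proof}
It suffices to prove the following statement about one factor. Given $k,s,\varepsilon$, for $n$ large and for every norm~$\mu$ on $\RR^n\otimes Z$ with $\dim Z=s$, there is an injective $A:\RR^k\to\RR^n$ such that
\begin{equation}
\mu\bigl((AO\otimes I)X\bigr)\leq(1+\varepsilon)\,\mu\bigl((A\otimes I)X\bigr)
\quad\text{for all $X$ and all orthogonal }O.
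\label{eq:onemode}
\end{equation}
Indeed, choose $n_q,\dots,n_1$ successively, with $n_i$ large enough for $s=k^{i-1}n_{i+1}\cdots n_q$. Restrict $\mu$ to $\RR^{n_1}\otimes\cdots\otimes\RR^{n_q}$ and treat the factors $1,\dots,q$ in turn. Inequality~\eqref{eq:onemode} survives later restrictions of the other factors. The resulting norm is then within a factor $(1+\varepsilon)^q$ of its maximum over the orthogonal groups, which is an invariant norm.

First, we compare $\mu$ with a product Euclidean norm. By John's theorem~\cite{MS}, after rescaling~$\mu$, some Euclidean norm on $\RR^n\otimes Z$ satisfies $|X|/\sqrt{ns}\leq\mu(X)\leq|X|$. Fix a basis $(z_a)$ of~$Z$, and let $G(x,x')$ be the $s\times s$ matrix of the scalar products of $x\otimes z_a$ and $x'\otimes z_b$. By solving linear equations, we choose $L=\lfloor n/s^2\rfloor$ nonzero vectors~$x_i$ with $G(x_i,x_j)=0$ for $i\neq j$.

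Tverberg's theorem~\cite{Tverberg} says that any $(n'-1)(s^2+1)+1$ points of $\RR^{s^2}$ can be split into $n'$ parts whose convex hulls meet. Apply it to the matrices $G(x_i,x_i)$, with $n'=\lfloor L/(s^2+1)\rfloor$. We get disjoint index sets~$I_l$ and convex weights~$t_i$ on each of them such that $\sum_{i\in I_l}t_iG(x_i,x_i)$ is a positive definite matrix~$G_0$ independent of~$l$. The vectors $y_l=\sum_{i\in I_l}\sqrt{t_i}\,x_i$ satisfy $G(y_l,y_l)=G_0$, and $G(y_l,y_{l'})=0$ for $l\neq l'$. Identify them with the standard basis of $\RR^{n'}$, and equip $Z$ with the scalar product~$G_0$. Then
\begin{equation}
|u|\,|z|/\sqrt{ns}\leq\mu(u\otimes z)\leq|u|\,|z|,
\qquad\forall u\in\RR^{n'},\ \forall z\in Z.
\label{eq:conditioning}
\end{equation}

Second, we reduce Lipschitz constants. For a subspace $E\subset\RR^{n'}$ with standard Gaussian vector~$g_E$, set
\[
a_E(z)=\max_{u\in E,\,|u|=1}\mu(u\otimes z),\qquad
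m_E(z)=\EE\,\mu(g_E\otimes z).
\]
If $n$ is large and $\dim E\geq n'/2$, then \eqref{eq:conditioning} gives $m_E(z)\geq c|z|$, with $c>0$ depending only on~$s$. We show that, for any $\eta>0$ and for $n$ large, some such~$E$ satisfies $a_E\leq\eta\,m_E$.

Fix $\tau>0$, an integer~$l$, and a finite $\tau$-net~$\mathcal N$ of the unit sphere of~$Z$. Start with $E=\RR^{n'}$. As long as some subspace of codimension at most~$l$ in~$E$ lowers $a_E(z)$ by more than~$\tau$ for some $z\in\mathcal N$, replace $E$ by that subspace. The numbers $a_E(z)$ lie in $[0,1]$ and never increase, so this stops after at most $\#\mathcal N/\tau$ steps. For $n$ large, we end with $\dim E\geq n'/2>l$.

By the stopping rule, for each $z\in\mathcal N$ we can successively choose orthonormal vectors $u_1,\dots,u_l\in E$ with $\mu(u_i\otimes z)\geq a_E(z)-\tau$. By~\eqref{eq:conditioning}, the same holds for every unit vector~$z$, with $3\tau$ in place of~$\tau$. For independent standard Gaussian variables~$g_i$, Jensen's inequality and the symmetry of signs give
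\[
m_E(z)\geq\EE\,\mu\Bigl(\sum_{i\leq l}g_iu_i\otimes z\Bigr)\geq(a_E(z)-3\tau)\,\omega_l,
\qquad\omega_l=\EE\max_{i\leq l}|g_i| .
\]
Hence $a_E\leq(3\tau/c+1/\omega_l)\,m_E$. Since $\omega_l\to\infty$, this factor can be made at most~$\eta$.

Third, let $A$ have $k$ independent columns distributed as~$g_E$. For $X=\sum_{i\leq k}e_i\otimes z_i$, put $\varphi(X)=\EE\,\mu((A\otimes I)X)$. This is a norm, it is invariant under all maps $O\otimes I$, and $\varphi(X)\geq\max_im_E(z_i)$. The function $A\mapsto\mu((A\otimes I)X)$ has Lipschitz constant at most
\[
\Bigl(\sum_ia_E(z_i)^2\Bigr)^{1/2}\leq\eta\sqrt k\,\varphi(X).
\]
By Gaussian concentration, it deviates from $\varphi(X)$ by more than $\theta\varphi(X)$ with probability at most $2\exp(-\theta^2/(2k\eta^2))$.

For $0<\theta<1/4$, the unit sphere of~$\varphi$ has a $\theta$-net of at most $(3/\theta)^{ks}$ points. If $\eta$ is small enough in terms of $k,s,\theta$, some $A$ has no such deviation on the net. The usual approximation argument then gives
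\[
(1-3\theta)\varphi\leq\mu\circ(A\otimes I)\leq(1+3\theta)\varphi .
\]
So $A$ is injective, and \eqref{eq:onemode} holds when $\theta$ is small.
\end{proof}

\subsection{Lower bound for approximate minimizers}
\label{sec:robust}

We use the following theorem of Marcus, Spielman and Srivastava~\cite[Corollary~1.5]{MSS}. If $\sum_jx_jx_j\T\preceq I$ and $|x_j|^2\leq\tau$ for all~$j$, then, for every integer $s\geq1$, the indices can be split into $s$ parts~$S$, each satisfying
\[
\sum_{j\in S}x_jx_j\T\preceq(s^{-1/2}+\tau^{1/2})^2I .
\]
It is stated there for $\sum_jx_jx_j\T=I$; the present form follows by adding short vectors.

\begin{theorem}
\label{th:robust}
Given $q\geq3$ and $k\geq1$, the following holds for $n$ large enough. For every norm~$\nu$ on $(\RR^n)^{\otimes q}$, there is a $k$-system~$\cS$, containing a rank-one tensor but not~$0$, such that every $T\in\cS$ satisfies
\[
\nu(T)\geq\frac{1}{8\,(6q)^{q/2}}\Bigl(\frac{k}{\rho(T)}\Bigr)^{(q-2)/2}\min_{\cS}\nu .
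\]
In particular, a solution within a factor~$\lambda$ of the minimum has multilinear rank at least $c_q\lambda^{-2/(q-2)}k$, where $c_q>0$ depends only on~$q$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{th:dvoretzky} to the dual norm~$\nu_\star$. We get $\mathbf A=A_1\otimes\cdots\otimes A_q$ and an invariant norm~$\psi$ with $\psi\leq\nu_\star\circ\mathbf A\leq2\psi$. Set
\[
\Delta=\sum_{j=1}^ke_j^{\otimes q},\qquad
\cS=\bigl\{T:\ps{T}{\mathbf Ae_j^{\otimes q}}=1,\ j=1,\dots,k\bigr\}.
\]
The system contains $y_1\otimes\cdots\otimes y_q$ whenever $A_i\T y_i=(1,\dots,1)$ for all~$i$, and such vectors exist.

First, we bound the minimum. Averaging over permutations of the indices gives $\psi(\sum_jt_je_j^{\otimes q})\geq\frac1k(\sum_jt_j)\psi(\Delta)$. By duality,
\begin{equation}
\min_\cS\nu=\max\Bigl\{\sum_jt_j:\nu_\star\Bigl(\mathbf A\sum_jt_je_j^{\otimes q}\Bigr)\leq1\Bigr\}\leq\frac{k}{\psi(\Delta)} .
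\label{eq:minimum}
\end{equation}

Second, let $T\in\cS$ and $R=\rho(T)$. We may assume that $R\leq k$, as the inequality is trivial otherwise. The tensor $T'=\mathbf A\T T$ has ones on its diagonal, and the orthogonal projections~$\Pi_i$ onto its mode spaces have rank at most~$R$. The vectors
\[
x_j=q^{-1/2}(\Pi_1e_j,\dots,\Pi_qe_j)\in\RR^{qk}
\]
have Gram matrix $\frac1q\sum_i\Pi_i$. Hence $\sum_jx_jx_j\T\preceq I$ and $\sum_j|x_j|^2\leq R$, so at least $k/2$ of them satisfy $|x_j|^2\leq2R/k$. Split these into $\lceil k/R\rceil$ parts by the theorem quoted above. The largest part~$S$ has at least $R/4$ elements, and $\sum_{j\in S}x_jx_j\T\preceq(6R/k)I$. If $P_S$ is the coordinate projection onto~$S$, each matrix $\Pi_iP_S$ therefore has spectral norm at most $(6qR/k)^{1/2}$.

Put $N=(\Pi_1P_S\otimes\cdots\otimes\Pi_qP_S)\Delta$. Contractions are convex combinations of orthogonal matrices, so the invariance of~$\psi$ gives $\psi(N)\leq(6qR/k)^{q/2}\psi(\Delta)$. On the other hand, $\ps{T}{\mathbf AN}=\ps{T'}{N}=\#S$. Therefore
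\[
\nu(T)\geq\frac{\#S}{2\psi(N)}\geq\frac{1}{8\,(6q)^{q/2}}\Bigl(\frac kR\Bigr)^{(q-2)/2}\frac{k}{\psi(\Delta)},
\]
and we conclude with~\eqref{eq:minimum}.
\end{proof}

\section{Conclusion}

Allowing arbitrary source norms produces every norm whose extreme points have low rank. Within this family, the optimal rank guarantee at a single rank determines the nuclear norm up to changes of bases (Theorem~\ref{th:main}). For tensors of higher order, the same criterion leaves a quadratic gap between the rank that can be achieved and the rank that a convex penalty can guarantee (Theorems~\ref{th:tensor} and~\ref{th:robust}).

These results concern worst-case equations, and they do not limit recovery from random measurements. Two questions remain open here. One is to describe all source norms for which $\BB^{\leq r}$ has convex planar images when $r\geq2$. The other is to find the true dependence of~$n$ on~$k$ in Theorem~\ref{th:dvoretzky}, for which our proof gives only very large values.

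\end{document}
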